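# Adaptive Phenotype Testing for Threshold Items: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the phenotype testing problem, each of $k$ phenotypes has a hidden set of at most $d$ responsible items among $n$, and one test on a subset of items reports all $k$ outcomes. Chin, Leung and Yiu introduced the problem for AND and OR mechanisms and asked for richer mechanisms and for matching bounds. We study threshold mechanisms: a phenotype appears when the number of its responsible items in the test reaches an unknown threshold of its own. The sets may overlap arbitrarily.

For randomized adaptive algorithms with bounded error, we show that the optimal number of tests is $d\log n+d\min\{k^{1/3},d^{1/2}\}$, up to factors polylogarithmic in $kd$. If every threshold is fewer than $t$ steps from AND or OR, then $t^{1/2}$ replaces $d^{1/2}$. The algorithm uses items already identified as counterweights, which hold many phenotypes near their thresholds in the same test. Only tests are counted, and we do not claim polynomial running time.

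## 1 Introduction

A knockout experiment switches off a chosen set of genes. Preparing the experiment is costly, but many phenotypes can then be observed on the same organism. Chin, Leung and Yiu [6] modelled this as the *adaptive phenotype testing (APT) problem*. Its central question is how the number of experiments grows with the number $k$ of phenotypes. For AND and OR mechanisms they gave a deterministic algorithm with $O(d\sqrt{k}\log n)$ tests. They left open the treatment of more complicated mechanisms and the gap between upper and lower bounds.

AND and OR are the two ends of one family. A *threshold phenotype* appears when at least a certain number of its responsible genes are active. This is the equal-effects, noiseless form of the liability threshold model of genetics [12].

For a single phenotype, this model is known as threshold group testing [8], or as learning a zero-one threshold function from membership queries [16]. In that case $O(d\log n)$ adaptive tests suffice, so treating the phenotypes one at a time costs $O(kd\log n)$. Unequal weights are much harder even for one phenotype [1]. Non-adaptive designs for one hidden set and a known mechanism are studied in [5, 7]. Several hidden sets also occur in concomitant group testing [4] and in mixtures of linear classifiers [13], but there a test returns a single bit.

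For AND and OR, randomization makes sharing easy. A random non-adaptive design [2] serves many OR-phenotypes at once, and its complement serves the AND-phenotypes. General thresholds behave differently. A test is informative for a phenotype only if its count can fall on either side of the threshold. Phenotypes with common items and different thresholds therefore compete for the same tests. This paper determines the cost of that competition.

### 1.1 Our contributions

Suppose a phenotype has $a$ responsible items and threshold $\tau$. Its *order* is $\min\{\tau,\ a-\tau+1\}$, so order 1 means AND or OR. Let $T(n,k,d,t)$ be the optimal number of tests for randomized adaptive algorithms with error probability at most $1/3$, when all orders are at most $t$. Taking $t=d$ allows all thresholds. Put

$$\mu=\min\{k^{1/3},t^{1/2}\},\qquad \Lambda=\log_2(2kd).$$

For all $k\ge1$, $n\ge 2$ and $n\ge d\ge t\ge1$, we prove

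$$\Omega\!\left(d\log\frac{2n}{d}+\frac{d\mu}{\log^{1/3}(2d/t)}\right)\ \le\ T(n,k,d,t)\ \le\ O\!\left(d\Lambda^2\log n+d\mu\Lambda^6\right).$$

The algorithm uses $O(\Lambda^2)$ stages, independently of $n$. The lower bound holds even if the thresholds are known. In Table 1, $\tilde\Theta$ hides powers of $\Lambda$ only.

| Mechanisms | Parameters | Number of tests |
|---|---|---|
| *Earlier bounds* | | |
| AND/OR, deterministic [6] | all | $O(d\sqrt k\log n)$ |
| Thresholds, one at a time | all | $O(kd\log n)$ |
| *General solution (randomized)* | | |
| Order at most $t$ | all | $\tilde\Theta(d\log n+d\min\{k^{1/3},t^{1/2}\})$ |
| *Special cases (randomized)* | | |
| All thresholds | $k\le d^{3/2}$ | $\tilde\Theta(d\log n+dk^{1/3})$ |
| All thresholds | $k\ge d^{3/2}$ | $\tilde\Theta(d\log n+d^{3/2})$ |
| All thresholds | $k=d=n$ | $\tilde\Theta(n^{4/3})$ |

Table 1. Summary of results

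The last row is the cost of identifying a network of $n$ genes, each with a threshold update rule, by setting states and observing their successors. The main new content is the term $dk^{1/3}$, for which we know of no earlier upper or lower bound.

The exponent has a simple explanation. Take $k$ random subsets of $d$ items, with evenly spread thresholds. Any $m$ consecutive thresholds span a range of about $md/k$. A well-chosen test can move $m$ counts by about $d/\sqrt m$ each. These quantities agree at $m=k^{2/3}$. So a test should reveal about $k^{2/3}$ of the $kd$ unknown bits.

The difficulty is to reach this rate for arbitrary sets, whose counts may be impossible to move separately. We prove a dichotomy on the items already identified. If a phenotype is far from the linear span of the preceding ones, these items can steer its count. If it is close to the span, its other responsible items can be predicted with few errors. The two effects balance at every scale.

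## 2 Preliminaries

Let $U=\{1,\dots,n\}$. Phenotype $P_j$, for $1\le j\le k$, has a hidden set $A_j\subseteq U$ and a hidden integer threshold $t_j$, with $1\le t_j\le|A_j|\le d$. For $S\subseteq U$, we have $P_j(S)=1$ (*positive*) if and only if $|A_j\cap S|\ge t_j$. A test on $S$ returns $P_1(S),\dots,P_k(S)$.

An algorithm is given $n,k,d,t$. On every instance whose orders are at most $t$, it must output all pairs $(A_j,t_j)$ with probability at least $2/3$. Its cost is the largest number of tests it ever makes. The *distance* between two sets is the size of their symmetric difference.

A *graded subset* $Y$ of a set $R$ is drawn by choosing $q$ uniformly in $[0,1]$ and then including each item independently with probability $q$. For any $A\subseteq R$ of size $r$, the count $|A\cap Y|$ is uniform on $\{0,\dots,r\}$, because

$$\int_0^1\binom ri q^i(1-q)^{r-i}\,dq=\frac1{r+1}.$$

We first reduce the number of items. The proof combines random hashing (compare [9]), the reading of binary digits used in [6], and the subsampling argument for unique coverage [10].

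**Theorem 1:** Suppose the APT problem on $10(kd)^2$ items can be solved with $N$ tests and error probability at most $1/4$. Then it can be solved on any $n\ge2$ items with $N+O(d\Lambda^2\log n)$ tests and one more stage.

**Proof:** Put the items independently and uniformly into $10(kd)^2$ buckets. With probability at least $19/20$, no two responsible items share a bucket. Testing unions of buckets then gives an instance with the same set sizes and thresholds. Solve it, and write $A_j$ for the set of buckets responsible for $P_j$. The error probability so far is less than $1/3$. It remains to find the responsible item in each responsible bucket.

A *pattern* labels each bucket *in*, *out* or *probe*. It *reads* bucket $v$ if, for some $j$, $v$ is the only probe in $A_j$ and exactly $t_j-1$ buckets of $A_j$ are in. Test all in-buckets together with those items of the probe buckets whose $b$-th binary digit is 1. The outcome of $P_j$ is then the $b$-th digit of the responsible item in $v$. So it suffices to find $O(d\Lambda^2)$ patterns that together read every responsible bucket.

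Draw a pattern as follows.

1. Choose $i$ uniformly from $\{1,\dots,\lceil\log_2k\rceil+1\}$, and select each phenotype independently with probability $p=2^{-i}$. For a selected $j$, let $Q_j$ consist of the buckets of $A_j$ that lie in no other selected set.
2. Label the buckets outside all $Q_j$ by one of three equally likely rules: all out; all in; or a graded subset in and the rest out.
3. For a selected $j$, let $z_j$ count the in-buckets of $A_j\setminus Q_j$. All buckets of this set were labelled in step 2. If $0\le t_j-1-z_j<|Q_j|$, make a uniformly random bucket of $Q_j$ a probe and label $t_j-1-z_j$ other buckets of $Q_j$ in. Label all remaining buckets out.

Every probe is read. Fix the selection and a nonempty $Q_j$. The condition in step 3 holds under the first rule if $t_j\le|Q_j|$, and under the second if $t_j>|A_j|-|Q_j|$. Otherwise all $|Q_j|$ admissible values of $z_j$ lie between $0$ and $|A_j\setminus Q_j|$. The condition then holds under the third rule with probability at least $|Q_j|/d$. In every case, each bucket of $Q_j$ is read with probability at least $1/(3d)$.

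If $v$ lies in $g\ge1$ sets, some $i$ gives $1/4<pg\le1/2$. For this $i$, exactly one of these sets is selected with probability $gp(1-p)^{g-1}\ge1/8$. Thus $v$ is read with probability $\Omega(1/(d\Lambda))$. By a union bound over at most $kd$ buckets, the required patterns exist. They can be found without further tests, since the sets of buckets are known. □

## 3 APT algorithms for threshold mechanisms

Throughout this section,

$$n=10(kd)^2,\qquad m=\lceil k^{2/3}\rceil,\qquad L=\lceil C_0\Lambda\rceil,\qquad E=\sqrt{mL},$$

where $C_0$ is a large absolute constant. In particular, $\ln(n+1)$, $\ln(k+1)$ and $\log_2(1+kd)$ are at most $L$.

An event is *likely* if it fails with probability at most $(2kd)^{O(1)}e^{-L}$, where the exponent does not depend on $C_0$. We use only $(2kd)^{O(1)}$ likely events, so for large $C_0$ they all hold with probability at least $3/4$. The algorithm gives up if a decoding step fails or if it would exceed its stated budget.

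### 3.1 Phenotypes with few responsible items

**Lemma 1:** If every phenotype has at most $b$ responsible items, then $(b+2)^3L$ tests on independent graded subsets are likely to identify all of them.

**Proof:** We show that one test distinguishes two different valid pairs $(A,\tau)$ and $(A',\tau')$ with probability at least $(b+2)^{-2}$. If $A=A'$, this follows from the uniformity of the count.

Otherwise, by symmetry, take $x\in A\setminus A'$ and put $a=|A|$. Condition on $q$ and on all items other than $x$. If exactly $\tau-1$ items of $A\setminus\{x\}$ are present, one of the two states of $x$ distinguishes the pairs. Each state has probability at least $q(1-q)$. So the probability of distinguishing is at least

$$\int_0^1\binom{a-1}{\tau-1}q^{\tau}(1-q)^{a-\tau+1}dq=\frac{\tau(a-\tau+1)}{a(a+1)(a+2)}\ge\frac1{(b+2)^2}.$$

There are at most $(n+1)^{b+1}\le e^{(b+1)L}$ pairs, and a union bound finishes the proof. □

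### 3.2 Known items as counterweights

Known items are a standard means of offsetting one threshold [8]. We need to offset many thresholds by different amounts in the same test. For a real vector $y$, write $y(A)=\sum_{x\in A}y_x$. The following standard rounding argument, in the spirit of [3], lets us use known items fractionally.

**Lemma 2:** Let $J$ be a family of at most $m$ phenotypes whose responsible items in a set $Q$ are known. For any $y\in[0,1]^Q$ we can find, without tests, a set $Y\subseteq Q$ such that $\big||A_j\cap Y|-y(A_j\cap Q)\big|\le E$ for all $j\in J$.

**Proof:** Consider the polytope of vectors in $[0,1]^Q$ that have the same $|J|$ sums as $y$. A vertex of it has at most $m$ fractional coordinates. Round them independently, preserving their means. By Hoeffding's inequality, some error exceeds $E$ with probability at most $2me^{-2L}<1$. □

Fix a set $K$ of items, and let $a_j\in\{0,1\}^K$ be the indicator vector of $A_j\cap K$. Call a family $J$ *$w$-adjustable* if for every $\delta\in[-w,w]^J$ there is $y\in[0,1]^K$ with

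$$y(A_j\cap K)=\tfrac12|A_j\cap K|+\delta_j\qquad\text{for all } j\in J.$$

We use the following result of Vershynin [17, Theorem 2.4]. An *integer cell* in $\mathbb R^J$ is a set $z+[0,1]^J$ with $z\in\mathbb Z^J$.

> The number of integer points in a bounded convex set $Z\subseteq\mathbb R^p$ is at most $1+\sum_{J\ne\emptyset}N_J$, where $N_J$ is the number of integer cells contained in the projection of $Z$ onto the coordinates in $J$.

**Lemma 3:** Let $G$ be an ordered family of at most $m$ phenotypes, and let $s\ge2\sqrt m$. Suppose each $a_j$, $j\in G$, has squared Euclidean distance at least $s$ from the span of its predecessors. Then $G$ can be partitioned into $O(L^2)$ families that are $w$-adjustable for $w=s/(4\sqrt m)$.

**Proof:** Let $p=|G|$, let $M$ be the matrix with rows $a_j$, and put $Z=M[-\frac12,\frac12]^K$. The volume of this zonotope is $\sum_I|\det M_I|$, where $I$ ranges over the sets of $p$ columns [15]. Hadamard's inequality gives $|\det M_I|\le m^{p/2}$. The Cauchy–Binet formula and Gram–Schmidt orthogonalization give $\sum_I(\det M_I)^2=\det(MM^{\mathsf T})\ge s^p$. Therefore

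$$\operatorname{vol}Z\ge (s/\sqrt m)^p=(4w)^p.$$

By averaging over translations, some translate of $Z/(2w)$ contains at least $2^p$ integer points. Since $2w\ge1$, each of its coordinates ranges over an interval of length at most $d$. Hence $N_J\le d^{|J|}$ for this translate. If $v$ is the largest $|J|$ with $N_J>0$, then

$$2^p\le\sum_{i\le v}\binom pi d^i\le(1+pd)^v,$$

so $v\ge p/L$.

Thus the projection of $Z$ onto some $J$ with $|J|\ge p/L$ contains an axis-parallel cube of side $2w$. The projection is convex and symmetric about the origin, so it contains $[-w,w]^J$. This means that $J$ is $w$-adjustable.

The hypothesis still holds for $G\setminus J$. Repeating the argument exhausts $G$ in $O(L^2)$ steps. □

### 3.3 Extending the known part

A *forecast* is a set of the form

$$\Gamma=\Big\{x\in U:\ \sum_{i\in I}\alpha_i\mathbf 1_{A_i}(x)>\tfrac12\Big\},$$

where $I$ consists of fewer than $m$ phenotypes and the $\alpha_i$ are real. We say that $K$ *represents* $W$ if, for every forecast $\Gamma$ and every $j$,

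$$|(A_j\triangle\Gamma)\cap W|\le3\,|(A_j\triangle\Gamma)\cap K|+6mL.$$

The next lemma is the core of the algorithm. The set $F$ is a fixed background, $R$ shifts all counts together, $K$ adjusts them individually, and $W$ holds the items to be identified.

**Lemma 4:** Let $F,R,K,W$ be disjoint sets such that $K$ represents $W$. Let $\mathcal P$ be a family of phenotypes for which the sets $A_j\cap(R\cup K)$ are known. Suppose that, for a given $D$ and every $j\in\mathcal P$, the number $\tau_j=t_j-|A_j\cap F|$ satisfies

$$|A_j\cap(K\cup W)|<\tau_j\le|A_j\cap R|\le D.\tag{1}$$

Then $O(D\min\{k^{1/3},D^{1/2}\}L^5)$ tests in $O(L)$ stages are likely to determine $W_j=A_j\cap W$ for all $j\in\mathcal P$.

**Proof:** Put $r_j=|A_j\cap R|$. We may assume $D/2<r_j\le D$. Otherwise we treat the dyadic ranges of $r_j$ in parallel, and their costs sum geometrically. Every test below consists of $F$ and a subset of $R\cup K\cup W$, and we name only that subset.

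*Step 1: Thresholds and sizes.* Test $O(DL)$ independent graded subsets $Y$ of $R$, each with and without $W$. It is likely that, for every $j$, the known count $|A_j\cap Y|$ takes all values $0,\dots,r_j$. By (1), the least count giving a positive outcome is $\tau_j$ without $W$ and $\tau_j-|W_j|$ with $W$. So we learn $\tau_j$ and $|W_j|$.

A *candidate* for $j$ is a set $B\subseteq W$ of size $|W_j|$. A candidate predicts the outcome of $P_j$ on every test, and it is *refuted* if a prediction is wrong. Suppose $B$ is at distance $h\ge1$ from $W_j$, and let $X$ be a uniformly random subset of $W$. Then

$$\Delta_B(X)=|B\cap X|-|W_j\cap X|$$

is half the sum of $h$ independent uniform signs. It takes each value with probability at most $h^{-1/2}$. Hölder's inequality, applied to its second and fourth moments, gives $\mathbb E|\Delta_B(X)|\ge\frac12\sqrt{h/3}$.

*Step 2: Candidates close to the truth.* Let $H=\min\{2D,\,800mL\}$. Make $\lceil14D\sqrt H\,L\rceil$ independent tests $X\cup Y$, where $X$ is a uniform subset of $W$ and $Y$ is an independent graded subset of $R$.

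Given $X$, condition (1) shows that exactly $|\Delta_B(X)|$ of the $r_j+1$ possible counts $|A_j\cap Y|$ refute $B$. So one test refutes $B$ with probability at least $\sqrt h/(7D)$. If $h\le H$, then $B$ survives with probability at most $e^{-2hL}$. There are at most $n^h\le e^{hL}$ candidates at distance $h$. It is therefore likely that all wrong candidates within distance $H$ of the truth are refuted.

This step is within the budget. If $H=2D$, it refutes every wrong candidate and we are done. From now on $H=800mL$ and $m<D$.

*Step 3: Groups and forecasts.* For $X\subseteq W$, define

$$q_j(X)=\frac{\tau_j-\frac12|A_j\cap K|-|W_j\cap X|}{r_j}.$$

This is the fraction of $R$ that brings $P_j$ to its threshold when $X$ and half of $K$ are present. By (1), it lies in $[0,1]$. Its mean $\bar q_j$ over uniform $X$ is known from Step 1.

Sort the phenotypes by $\bar q_j$ and cut the list into consecutive groups of size $m$, the last possibly smaller. There are at most $\lceil k/m\rceil\le2\sqrt m$ groups. For a group $G$, take the interval spanned by its values $\bar q_j$, enlarge it by $4/\sqrt D$ on each side, and intersect it with $[0,1]$. Call the result $I_G$. Then

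$$\sum_G|I_G|\le1+2\sqrt m\cdot\frac8{\sqrt D}\le17.\tag{2}$$

The variance of $|W_j\cap X|$ is at most $D/4$, and $r_j>D/2$. So Chebyshev's inequality gives

$$\Pr[q_j(X)\notin I_G]\le1/16\qquad(j\in G).\tag{3}$$

For $j\in G$, let $s_j\le\min\{d,D\}$ be the squared distance of $a_j$ from the span of its predecessors in $G$. Write its orthogonal projection onto that span as $\sum_i\alpha_ia_i$, and let $\Gamma_j$ be the forecast with these coefficients. Each item of $(A_j\triangle\Gamma_j)\cap K$ contributes at least $1/4$ to $s_j$. Since $K$ represents $W$,

$$|W_j\triangle(\Gamma_j\cap W)|\le12s_j+6mL.$$

Call a candidate *plausible* if it is within distance $12s_j+6mL$ of $\Gamma_j\cap W$. The truth is plausible. At this point the algorithm knows $s_j$ and the coefficients, but not yet $\Gamma_j\cap W$.

If $s_j\le32mL$, every plausible candidate is within distance $780mL<H$ of the truth. Step 2 has already dealt with such phenotypes.

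*Step 4: Simultaneous weighing.* For each group $G$ and each $s=32mL\cdot2^i$, $i\ge0$, consider the phenotypes of $G$ with $s<s_j\le2s$. By Lemma 3, partition them into $O(L^2)$ families that are $w$-adjustable, where $w=s/(4\sqrt m)\ge8E$. Choose a grid of at most $2+|I_G|D/w$ points in $I_G$ such that every point of $I_G$ is within $w/(2D)$ of the grid.

For each family $J$, draw $26sL$ independent uniform subsets $X$ of $W$. For each $X$ and each grid point $q$, give every $j\in J$ the interval $[-w,w]$. Repeat the following until these intervals have length at most 1.

- Let $\delta_j$ be the midpoint of the interval of $j$. Choose $y$ on $K$ realizing all the shifts $\delta_j$, and put $y=q$ on $R$.
- Round $y$ to a set $Y\subseteq R\cup K$ by Lemma 2, and test $X\cup Y$.
- For each $j$, keep the lower half of its interval if $P_j$ is positive, and the upper half otherwise.

One such search takes $O(L)$ tests for the whole family.

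Fix $j\in J$ and a set $X$ with $q_j(X)\in I_G$. For the nearest grid point $q$, the number $\delta^*=(q_j(X)-q)r_j$ satisfies $|\delta^*|\le w/2$. In every test of this search,

$$\big|\,|A_j\cap(X\cup Y)|-\tau_j-(\delta_j-\delta^*)\,\big|\le E.$$

So a positive outcome implies $\delta_j\ge-w/2-E>-w+1$, and a negative outcome implies $\delta_j<w/2+E<w-1$. The outcomes therefore cannot all be equal. Hence both ends of the final interval have been tested, the upper with a positive outcome and the lower with a negative one.

Let $Y^+$ and $Y^-$ be the sets used in those two tests. Then $|A_j\cap Y^+|-|A_j\cap Y^-|\le2E+1$. Every unrefuted candidate $B$, including the truth, satisfies

$$\tau_j-|A_j\cap Y^+|\ \le\ |B\cap X|\ \le\ \tau_j-|A_j\cap Y^-|-1.$$

It follows that $|\Delta_B(X)|\le2E$.

We now use the reconstruction argument of Dinur and Nissim [11]. Suppose $B$ is at distance greater than $H=800E^2$ from the truth. By (3) and the bound on the point probabilities of $\Delta_B$, it survives the searches for one $X$ with probability at most

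$$\frac1{16}+\frac{4E+1}{\sqrt{800}\,E}<\frac1e.$$

So it survives all of them with probability at most $e^{-26sL}$. The set of plausible candidates does not depend on the sets $X$, and its size is at most $(n+1)^{24s+6mL}\le e^{25sL}$. It is therefore likely that all plausible candidates at distance greater than $H$ are refuted.

*Decoding.* After all tests, go through each group in order. When we reach $j$, the sets $W_i$ of its predecessors are known, so we can compute $\Gamma_j\cap W$. By Steps 2–4, $W_j$ is the only plausible candidate that is not refuted.

*Cost.* For a fixed $G$ and $s$, Step 4 uses

$$O(L^2)\cdot26sL\cdot\Big(2+\frac{4|I_G|D\sqrt m}{s}\Big)\cdot O(L)=O\big(L^4(s+|I_G|D\sqrt m)\big)$$

tests. Only $O(L)$ values of $s$ occur, each at most $D$, and there are at most $2\sqrt m$ groups. By (2), the total is $O(D\sqrt m\,L^5)=O(Dk^{1/3}L^5)$. Since $m<D$, this is the claimed bound. All searches run in parallel, so there are $O(L)$ stages. □

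### 3.4 The complete algorithm

Give each item an independent uniform position in $[0,1)$. Let $\ell_0=\lceil\log_2d\rceil$. For $0\le\ell\le\ell_0$ and $0\le c<2^\ell$, *block $c$ of level $\ell$* consists of the items with positions in $[c2^{-\ell},(c+1)2^{-\ell})$.

**Lemma 5:** It is likely that, for every $j$ and all blocks $K,W$ of a common level $\ell$:

(a) $K$ represents $W$;

(b) $|A_j\cap W|\le3|A_j\cap K|+2L$;

(c) $|A_j\cap K|\le2^{1-\ell}d+L$.

**Proof:** For (a) and (b), assume $K\ne W$. For a fixed set $B$, put $\xi=|B\cap W|-3|B\cap K|$. An item is equally likely to fall in $K$ or $W$, and $e^{1/2}+e^{-3/2}<2$. Hence $\mathbb Ee^{\xi/2}\le1$ and $\Pr[\xi>u]\le e^{-u/2}$. Taking $B=A_j$ and $u=2L$ gives (b).

Halfspaces in $\mathbb R^{m-1}$ have VC-dimension at most $m$. By Sauer's lemma [14], each index set $I$ gives at most $(n+1)^m$ forecasts. So there are at most $((k+1)(n+1))^m\le e^{2mL}$ sets $A_j\triangle\Gamma$, and they do not depend on the positions. Taking $u=6mL$ gives (a).

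Finally, $\mathbb E\,e^{|A_j\cap K|}\le\exp(2^{1-\ell}d)$, which gives (c). There are $O(d^2)$ pairs of blocks, so union bounds apply. □

The *critical block* of $P_j$ at a level is the first block $c$ such that the union of blocks $0,\dots,c$ is positive. The algorithm first learns $A_j$ near its critical block of level $\ell_0$. It then doubles the known region at each level.

**Theorem 2:** The APT problem on $10(kd)^2$ items, with orders at most $t$, can be solved with $O(d\mu L^6)$ tests in $O(L^2)$ stages and error probability at most $1/4$.

**Proof:** Assume the conclusions of Lemma 5. Test the $2^{\ell_0}\le2d$ initial unions of blocks of level $\ell_0$. This reveals all critical blocks at all levels.

Call block $c$ of level $\ell$ *inner* if $42\le c<2^\ell-42$. The *targets* of an inner block are the blocks of its level whose indices differ from $c$ by at most 43. The targets of any other block are all blocks of its level. At level $\ell$ there are $O(2^\ell)$ pairs consisting of a block and one of its targets.

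Process the levels $\ell=\ell_0,\ell_0-1,\dots,0$. At each level we determine, for every unfinished phenotype, its responsible items in all targets of its critical block $c$. If $c$ is not inner, this determines $A_j$ and the phenotype is finished. This happens by level 0 at the latest.

If $c$ is inner, the critical block of the next level is $c'=\lfloor c/2\rfloor$. Blocks $c'-21,\dots,c'+21$ of that level exist, and each is a union of two targets of $c$. We therefore have the following invariant: at the start of any level below $\ell_0$, each unfinished phenotype is known on the 43 blocks centred at its critical block.

Fix a level $\ell$, a block $c$ and a target $W$. Consider the unfinished phenotypes with critical block $c$. If $\ell<\ell_0$, we may assume that $W$ is not one of the 43 known blocks, and we let $K$ be block $c+21$. Divide these phenotypes between two cases.

*Case (i): $\ell=\ell_0$, or $|A_j\cap K|<8L$.* By Lemma 5(c) or (b), respectively, every block of this level contains $O(L)$ items of $A_j$. Let $V$ be the union of block $c$ and $W$. Let $F$ be the union of the blocks before $c$, excluding $W$.

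Then $F$ is negative and $F\cup V$ is positive. So $X\mapsto P_j(F\cup X)$ is a valid threshold phenotype on $V$ with $O(L)$ responsible items. Lemma 1 handles all phenotypes of this case with $O(L^4)$ tests.

*Case (ii): $\ell<\ell_0$ and $a=|A_j\cap K|\ge8L$.* By Lemma 5(b), every block of this level contains between $a/4$ and $4a$ items of $A_j$. Let $R$ be the union of blocks $c-20,\dots,c+20$. Let $F$ be the union of the blocks before $c-20$, excluding $W$. Put $\tau_j=t_j-|A_j\cap F|$.

The 20 blocks on each side of $c$ contain at least $5a$ items of $A_j$. The union of $F$ and blocks $c-20,\dots,c-1$ is negative, so

$$\tau_j>5a\ge|A_j\cap(K\cup W)|.$$

The union of $F$, $W$ and blocks $c-20,\dots,c$ is positive, so

$$\tau_j\le4a+|A_j\cap R|-5a\le|A_j\cap R|.$$

The same blocks show that $t_j>5a$ and $|A_j|-t_j\ge5a$. Since the order is at most $t$, we get $a<t$. Lemma 5(c) and $L\le a/8$ give $a\le3\cdot2^{-\ell}d$. As $|A_j\cap R|\le164a$, condition (1) holds with

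$$D=500\min\{t,\,2^{-\ell}d\}.$$

By Lemmas 5(a) and 4, all phenotypes of this case are handled with $O(2^{-\ell}d\mu L^5)$ tests.

Summing over the $O(2^\ell)$ pairs, a level costs $O(d\mu L^5)$ tests. The pairs run in parallel, so a level takes $O(L)$ stages. There are $O(L)$ levels. Once all sets are known, $O(dL)$ graded subsets of $U$ are likely to reveal all thresholds, as in Step 1 of Lemma 4. □

Theorems 1 and 2 give the upper bound.

**Corollary 1:** For $n\ge2$, $T(n,k,d,t)=O(d\Lambda^2\log n+d\mu\Lambda^6)$, and $O(\Lambda^2)$ stages suffice.

## 4 Lower bound for general *k* and *d*

On a random instance, the size of a test almost determines its outcome. We show that this holds for all tests simultaneously, so an adaptive choice cannot avoid it.

**Theorem 3:** Let $n\ge2$, $n\ge d\ge t\ge1$ and $\lambda=\log_2(2d/t)$. Then

$$T(n,k,d,t)=\Omega\big(d\log(2n/d)+d\mu\lambda^{-1/3}\big),$$

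even if the thresholds are given.

**Proof:** If all phenotypes equal one OR-phenotype, a test has only two outcomes. Counting the nonempty sets of size at most $d$ gives the first term. It also gives the second when $t$ is bounded, so assume that $t$ exceeds a large constant. By duplicating phenotypes, it suffices to treat $k\le t^{3/2}$. We use only $d$ of the items and ignore the rest.

Let $t_j=\lceil j\lfloor t/4\rfloor/k\rceil$, and let the $A_j$ be independent uniform subsets of the $d$ items. With probability at least $1-ke^{-d/8}\ge0.9$, every $|A_j|$ is at least $d/4$. The instance is then valid, with orders at most $t$.

An interval of length $b\ge1$ contains $O(1+kb/t)$ of the thresholds, counted with multiplicity. Summing over consecutive intervals gives, for every real $z$,

$$\sum_j e^{-(t_j-z)^2/b^2}=O(1+kb/t).\tag{4}$$

For a test $S$, put $z=\frac12\min\{|S|,t\}$. The *default* outcome of $P_j$ is positive if $t_j\le z$ and negative otherwise. Call $j$ a *surprise* if its outcome differs from the default, and put

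$$\Psi(S)=\sum_{j\text{ a surprise}}(t_j-z)^2.$$

Suppose $|S|\le t$. The surprises are independent, and by Hoeffding's inequality $j$ is a surprise with probability at most $e^{-2(t_j-z)^2/t}$. By (4) with $b=\sqrt t$,

$$\mathbb E\,e^{\Psi(S)/t}\le\prod_j\big(1+e^{-(t_j-z)^2/t}\big)\le e^{O(1+k/\sqrt t)}\le e^{O(t)}.$$

There are at most $(ed/t)^t=e^{O(t\lambda)}$ such tests. So for a large absolute constant $C$, with probability at least $0.9$,

$$\Psi(S)\le Ct^2\lambda\tag{5}$$

holds for all of them.

If $|S|>t$, all defaults are positive. Every surprise for $S$ is then a surprise for any $t$-element subset of $S$, with the same $z$. Hence (5) extends to all tests. Call an instance *good* if it is valid and satisfies (5) for every $S$. There are at least $0.8\cdot2^{kd}$ good instances.

Fix $S$. On a good instance, its outcome is determined by a set $\Sigma$ of surprises with $\sum_{j\in\Sigma}(t_j-z)^2\le Ct^2\lambda$. For any $b\ge1$, the number of such sets is at most

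$$e^{Ct^2\lambda/b^2}\sum_{\Sigma}\prod_{j\in\Sigma}e^{-(t_j-z)^2/b^2}
=e^{Ct^2\lambda/b^2}\prod_j\big(1+e^{-(t_j-z)^2/b^2}\big),$$

where the sum is over all subsets of $\{1,\dots,k\}$. Choose $b=t(\lambda/k)^{1/3}\ge\sqrt t$. By (4), each test has at most $\exp(O(k^{2/3}\lambda^{1/3}))$ outcomes on good instances.

Now take an algorithm with $N$ tests, and fix its random choices so that it is correct on at least two thirds of the good instances. These are at least $2^{kd-1}$ instances, and they must produce different sequences of outcomes. Therefore $N\cdot O(k^{2/3}\lambda^{1/3})\ge kd-1$, which gives $N=\Omega(dk^{1/3}\lambda^{-1/3})$. □

Since $\lambda\le\Lambda$ and $\log n=O(\Lambda\log(2n/d))$, the two bounds combine as follows.

**Corollary 2:** For $k\ge1$, $n\ge2$ and $n\ge d\ge t\ge1$,

$$T(n,k,d,t)=\tilde\Theta\big(d\log n+d\min\{k^{1/3},t^{1/2}\}\big),$$

where the hidden factors are fixed powers of $\log(2kd)$.

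## 5 Conclusions

We have determined the randomized test complexity of adaptive phenotype testing with threshold mechanisms, up to factors polylogarithmic in $kd$. Apart from the cost of locating items among $n$, it grows as the cube root of the number of phenotypes, and this growth stops at about $t^{3/2}$ phenotypes.

Three questions remain open. First, randomness is what makes the known items represent the unknown ones, and we do not know whether a deterministic algorithm can attain the exponent $1/3$. Second, our algorithm searches exhaustively for adjustable families and for consistent candidates, and we have not given a polynomial-time version. Third, we have not optimized the logarithmic factors.
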